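# The logarithmic herdability law for non-cohesive Brownian herds with and without common noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many herders are needed to keep $N$ Brownian individuals in a fixed ball of $\mathbb R^d$, $d\ge2$. The individuals do not interact with each other. They feel a nondegenerate additive idiosyncratic noise, possibly an additive common noise, and a bounded radial force of finite range from each herder, either repulsive or attractive. The herders have bounded speed, observe the whole herd and may overlap. The radius of the ball is at least three times the range of the force.

We prove that the least number of herders which keeps a prescribed fraction of the herd in the ball, on long-time average, is of order $\log N$. On a horizon $T$, from a favourable initial configuration, the order is $\log\min\{N,T\}$. In the mean-field model it is $\log T$, so no fixed number of herders confines the mean-field herd forever.

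For attractive forces of non-increasing intensity, $d\ge3$ and no common noise, we prove an all-or-nothing transition at $(D/\gamma)\log N$ herders. Here $D$ is the diffusivity and $\gamma$ is the depth of the potential well of one herder.

**Contents.** 1. Introduction. 2. Preliminaries. 3. From the herd to a single individual. 4. Dispersal of the discrete and mean-field herds. 5. Confinement of the herd and the logarithmic law. 6. The sharp threshold for attractive herders.

## 1 Introduction

*Model and motivations.* Our subject is the controlled SDE-ODE system

$$dX_n(t)=\sum_{m=1}^M K\big(X_n(t)-Y_m(t)\big)\,dt+\sqrt{2D}\,dW_n(t)+\sigma\,dW^{(c)}(t),\qquad 1\le n\le N, \tag{1.1}$$

$$\frac{d}{dt}Y_m(t)=u_m(t),\qquad |u_m(t)|\le v,\qquad 1\le m\le M. \tag{1.2}$$

The points $X_n\in\mathbb R^d$, $d\ge2$, form the *herd*, and the points $Y_m$ are the *herders*.

- The kernel $K$ is a bounded radial force of range $1$, repulsive or attractive (Assumptions 2.3).
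- The $W_n$ are the idiosyncratic noises and $W^{(c)}$ is the common noise. We take $D>0$ and $\sigma\ge0$.
- The controls $u_m$ may depend on the entire past of the system. The speed limit $v>0$ is arbitrary, and several herders may occupy the same point.

For Lipschitz $K$, these are the dynamics of La Scala [11] with constant noise coefficients and with only the action of the herders on the herd retained. In [11] the sum in (1.1) is divided by $M$, which for fixed $M$ only rescales the kernel. Since $M$ will vary here, we fix the strength of one herder.

Let $\mu_N(t)$ be the empirical measure of the herd. Fix a *pen* $B_R=\{|x|<R\}$ with $R\ge3$. The herders want to maximize

$$\mathcal F_{N,T}:=\mathbb E\Big[\frac1T\int_0^T\mu_N(t)(B_R)\,dt\Big]. \tag{1.3}$$

The mean-field theory of [1, 5, 11] fixes $M$ and $T$ and sends $N\to\infty$. It is motivated by the idea that a few herders can manage a large herd, but it does not say how many are needed. For $\chi\in(0,1)$, let $M_\chi(N)$ be the least $M$ such that, from every initial configuration, some strategy achieves

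$$\liminf_{T\to\infty}\mathcal F_{N,T}\ge\chi .$$

*Heuristics: leaks and recovery.* A group of $M$ herders can build a potential barrier of height proportional to $M$. By Kramers' law [9], an individual crosses it at a rate $e^{-cM}$. The herders can recover strays at a rate at most polynomial in $M$. Balancing these two rates suggests $M\asymp\log N$.

This reasoning concerns one type of strategy. It does not exclude pumps, moving cages, sweeps of the surrounding region, or feedback on the fluctuations of the herd. Nor does it show that strays can be brought back through the barrier.

*Purpose and structure of the paper, and strategy of proof.* Under Assumptions 2.3 we prove that

$$c\log N\le M_\chi(N)\le C\log N\qquad(N\ge2)$$

for every $\chi\in(0,1)$, with or without common noise (Corollary 5.3). The same corollary contains the finite-horizon and mean-field versions. If $K$ is attractive with non-increasing intensity, $d\ge3$ and $\sigma=0$, then

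$$M_\chi(N)=\Big(\frac D\gamma+o(1)\Big)\log N$$

for every $\chi$, where $\gamma$ is the depth of one herder's well (Theorem 6.1).

In Section 3 we bound the occupation of the pen, under any feedback, by the value of a problem for one individual among herders with prescribed paths. In Section 4 we estimate this value by building escape routes across many spatial scales. In Section 5 we construct a moving cage that recovers its own leaks. Section 6 sharpens both bounds in the attractive case.

*Differences with other related works, and technical issues.* The closest work is that of Lama and di Bernardo [10], which studies the minimal number of herders for planar dynamics of the form (1.1) with repulsion and $\sigma=0$. For a specific decentralized rule, simulations and a dimensional argument give a number proportional to $\sqrt N$. The recent review [3] also describes the known law as a sublinear power. Our result concerns the optimum over all strategies with full information, so it does not contradict those simulations. It shows that this optimum is exponentially smaller. We know of no earlier lower bound that diverges with $N$ and holds for all strategies.

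The main difficulty is the lower bound in the plane. A moving herder sweeps area at a constant rate, and a Brownian individual also spreads over an area growing at a constant rate. Herders therefore remain effective at every distance from the pen. Moreover, cancelling the drift of $M$ superposed herders by Girsanov's theorem costs order $M^2$, which leads only to $M\gtrsim\sqrt{\log N}$. We obtain a cost linear in $M$ by letting the individual cross crowded scales faster than empty ones.

*Open problems and future perspectives.* We do not determine the sharp constant for repulsive herders, for $d=2$, or with common noise. Interactions within the herd and the multiplicative noises of [11] are not covered. Our cages use superposed herders, and the law may change if herders must keep a fixed distance from each other.

*Related literature.* For mean-field control through finitely many leaders, see [1, 5, 11, 15]. Feasibility conditions on the mass of a continuum of leaders are derived in [12], and the number of dogs needed for a given flock is explored numerically in [2]. Herding by formations and cages is familiar in robotics [14, 16], and the alternation of collecting and driving appears in [17]. Related probabilistic questions are survival among moving traps [4] and Aldous' problem of sharing a bounded drift among many Brownian particles [18]. The barrier-crossing computation in Section 6 adapts the classical one of Freidlin and Wentzell [6].

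## 2 Preliminaries

We write $B(x,r)$ for an open ball, $B_r=B(0,r)$, and $\operatorname{osc}_I f=\sup_{s,t\in I}|f(t)-f(s)|$. Constants may depend on $d,D,\sigma,v,K,R$, but never on $N,M,T$, the strategy or the initial configuration.

### 2.1 Changes of measure and barriers

**Lemma 2.1.** *On a bounded time interval, let $dX=b\,dt+\sqrt{2D}\,dW+d\omega$ under $\mathbb P$, where $b$ is bounded and progressive and $\omega$ is a deterministic continuous path.*

*(i) Let $\mathbb P_0$ be the Girsanov measure under which the drift vanishes. If $\int|b|^2dt\le a$ on an event $E$, then $\mathbb P(E)\ge\mathbb P_0(E)^2e^{-a/(2D)}$.*

*(ii) Let $\mathbb Q$ be the Girsanov measure under which the drift is a bounded progressive process $b'$. For every event $E$,*

$$\mathbb Q(E)\log\frac1{\mathbb P(E)}\le\log2+\frac1{4D}\,\mathbb E_{\mathbb Q}\int|b'-b|^2dt .$$

*Proof.* Stop the density of $\mathbb P_0$ when $\int|b|^2$ exceeds $a$. This does not change it on $E$, and the stopped density has second moment at most $e^{a/(2D)}$. The Cauchy–Schwarz inequality gives (i).

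The last term in (ii) is the relative entropy of $\mathbb Q$ with respect to $\mathbb P$. Restricting both measures to $\{E,E^c\}$ can only decrease it, which gives (ii). ∎

**Lemma 2.2 (Barrier).** *Fix $c_1,\bar\sigma>0$. Let a continuous real process $\xi$ be defined on successive disjoint stochastic intervals. On each interval it starts from a value at most $0$, and the interval ends at the latest when $\xi$ hits $1/4$. Suppose that, while $\xi\in[0,1/4]$, it is an Itô process with diffusion coefficient $\bar\sigma$ and drift at most $-c_1M$, where $M\ge1$.*

*Then the expected number of hits of $1/4$ up to a stopping time $S$ is at most $\lambda\,\mathbb E S$, where $\lambda\le Ce^{-cM}$ and $C,c$ depend only on $c_1,\bar\sigma$.*

*Proof.* Put $\theta=2c_1M/\bar\sigma^2$. Let $h(\xi)=e^{\theta\xi}-1-\theta\xi-\theta^2\xi^2/2$ for $\xi\ge0$, and $h=0$ otherwise. Then $h\in C^2$, $h'\ge0$, and $h''=\theta h'+\theta^3\xi$ for $\xi\ge0$. So the drift of $h(\xi)$ is at most $\bar\sigma^2\theta^3/8$. Summing Itô's formula over the intervals gives the claim with $\lambda=\bar\sigma^2\theta^3/(8h(1/4))$. ∎

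We also use two classical facts.

- **(F1)** For $T\ge1$, the $v$-Lipschitz paths $[0,T]\to\mathbb R^d$ with a given starting point are covered by $e^{C_\delta T}$ uniform balls of radius $\delta$ centred at such paths [8]. Indeed, on a fine space-time grid a path has boundedly many choices at each step.
- **(F2)** The range of a planar Brownian motion almost surely has zero area (Lévy; see [13]).

### 2.2 Assumptions on interactions, noises and controls

**Assumptions 2.3.** *Let $d\ge2$, $D>0$, $\sigma\ge0$, $v>0$ and $R\ge3$.*

*(i) (Kernel) We have $K(0)=0$ and $K(z)=\pm k(|z|)z/|z|$ for $z\neq0$. The function $k$ is Lipschitz on $[0,\infty)$, positive on $(0,1)$ and zero on $[1,\infty)$. The sign $+$ is called repulsive and the sign $-$ attractive.*

*(ii) (Strategies) A strategy consists of a filtered probability space, a standard Brownian motion $(W^{(c)},W_1,\dots,W_N)$ for its filtration, and adapted processes solving (1.1)–(1.2) on $[0,\infty)$ from a deterministic configuration.*

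*(iii) (Mean-field problem) In the case $N=\infty$ there is one representative individual $X_1$ solving (1.1), and $(Y,W^{(c)})$ is independent of $(X_1(0),W_1)$. In (1.3), $\mu_N(t)$ is replaced by the conditional law of $X_1(t)$ given $(Y,W^{(c)})$.*

Point (iii) includes all controls adapted to the common noise. The profile $k(r)=\mathrm{const}\cdot(1-r)_+$ used in [10] satisfies (i).

**Remark 2.4.** The rules constructed below define $Y$ as a non-anticipating functional of the path of $X$. Such a rule always yields a strategy: start from the driftless herd, define $Y$ by the rule, and insert the bounded drift by a Girsanov transformation of the idiosyncratic noises.

## 3 From the herd to a single individual

An *envelope of width $\delta$* is a pair of compactly supported Lipschitz functions $\bar K:\mathbb R^d\to\mathbb R^d$ and $\psi:\mathbb R^d\to[0,\infty)$ such that

$$|K(z')-\bar K(z)|\le\psi(z)\qquad\text{whenever }|z-z'|\le\delta .$$

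**Definition 3.1.** *Fix an envelope, a locally Hölder path $\omega$, and deterministic $v$-Lipschitz paths $\pi_1,\dots,\pi_M$. A test individual is a process started from a point $x$ at a time $t_0$ and satisfying*

$$dX=b\,dt+\sqrt{2D}\,dW+d\omega,\qquad \Big|b-\sum_m\bar K(X-\pi_m)\Big|\le\sum_m\psi(X-\pi_m),$$

*with $b$ progressive in an arbitrary filtration for which $W$ is a Brownian motion. We set*

$$w_T(\omega):=\sup\mathbb E\int_{t_0}^T\mathbf 1_{B_{R+1}}(X(t))\,dt,$$

*where the supremum is over all $\pi$, $t_0\in[0,T]$, $x$ and all test individuals.*

The next result says that observing the herd is worth at most the metric entropy of the herders' paths.

**Proposition 3.2.** *Let $T\ge1$, and let $\bar w$ be a positive measurable function with $w_T\le\bar w$. For every strategy and every $t\ge0$,*

$$\mathbb E\sum_{n=1}^N\int_t^{t+T}\mathbf 1_{B_R}(X_n(s))\,ds\le2\,\mathbb E\big[\bar w(\sigma W^{(c)})\big]\,\big(N\log2+C_\delta MT\big).$$

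*Proof.* By conditioning on the configuration at time $t$, we may take $t=0$. The $W_n$ remain independent Brownian motions when the whole path of $W^{(c)}$ is added to the filtration. We can therefore also condition on $\sigma W^{(c)}=\omega$. Write $w=\bar w(\omega)$, and choose a Lipschitz $\varphi$ with $\mathbf 1_{B_R}\le\varphi\le\mathbf 1_{B_{R+1}}$.

By (F1), there is a family of at most $e^{C_\delta MT}$ tuples $\pi$ such that $Y$ always stays within $\delta$ of one of them. For each $\pi$, consider

$$\partial_tU+D\Delta U+\bar b\cdot\nabla U+\bar\psi\,|\nabla U|+\varphi(z+\omega(t))=0,\qquad U(T,\cdot)=0,$$

where $\bar b(t,z)=\sum_m\bar K(z+\omega(t)-\pi_m(t))$ and $\bar\psi(t,z)=\sum_m\psi(z+\omega(t)-\pi_m(t))$.

The coefficients are bounded and Hölder continuous. A contraction argument in Duhamel's formula gives a solution with $U$ and $\nabla U$ bounded, and the Hölder estimates for heat potentials [7] make it classical. The feedback $b=\bar b+\bar\psi\,\nabla U/|\nabla U|$, with $0/0=0$, defines a test individual. By Itô's formula, $U$ equals its expected integral of $\varphi$. Hence $0\le U\le w$.

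Let $f=1+U/w\in[1,2]$. As long as $|Y_m-\pi_m|\le\delta$ for all $m$, the drift of $f(t,X_n-\omega)$ is at most

$$-\varphi(X_n)/w\le-\varphi(X_n)f/(2w).$$

The martingale parts for different $n$ are orthogonal. Therefore

$$\prod_{n=1}^Nf\big(t,X_n(t)-\omega(t)\big)\,\exp\Big(\frac{I(t)}{2w}\Big),\qquad I(t):=\sum_n\int_0^t\varphi(X_n)\,ds,$$

is a supermartingale up to the first time some $|Y_m-\pi_m|$ exceeds $\delta$. Its initial value is at most $2^N$. Summing over $\pi$ gives

$$\mathbb E\,e^{I(T)/(2w)}\le2^Ne^{C_\delta MT}.$$

Apply Jensen's inequality and average over $\omega$. ∎

## 4 Dispersal of the discrete and mean-field herds

**Theorem 4.1 (Dispersal).** *Let Assumptions 2.3 hold, except that $K$ may be any bounded Borel kernel vanishing outside $B_1$. For every $\chi\in(0,1)$ there is $c>0$ such that, for all $N\in\mathbb N\cup\{\infty\}$ and $T>0$,*

$$1\le M\le c\log\min\{N,T\}\quad\Longrightarrow\quad\mathcal F_{N,T}\le\chi$$

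*for every strategy and every initial configuration.*

We use the envelope $\delta=1$, $\bar K=0$, $\psi(z)=\|K\|_\infty\min\{1,(3-|z|)_+\}$. The theorem follows from a one-individual estimate.

**Proposition 4.2.** *For every $\varepsilon>0$ there is $c>0$ such that, if $1\le M\le c\log T$, then $w_T\le\bar w$ for a positive measurable $\bar w$ with $\mathbb E\,\bar w(\sigma W^{(c)})\le\varepsilon T$.*

*Proof of Theorem 4.1.* If $N=\infty$, the representative individual is a test individual conditionally on $(Y,W^{(c)})$, and Proposition 4.2 applies directly.

If $N<\infty$, put $T_0=\min\{T,\sqrt N\}$. For $c\le1$ we have $M\le2c\log T_0$ and $MT_0\le CN$. Cover $[0,T]$ by at most $2T/T_0$ intervals of length $T_0$. For small $c$, Propositions 3.2 and 4.2 give $\mathcal F_{N,T}\le C\varepsilon$. Take $\varepsilon=\chi/C$. ∎

The rest of the section proves Proposition 4.2. After projecting onto two coordinates, it suffices to treat planar processes whose drift satisfies

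$$|b|\le\|K\|_\infty\Psi(t,X),\qquad\Psi(t,x):=\#\{m:|x-\pi_m(t)|\le3\}.$$

Fix a ratio $\beta\ge2$, to be chosen at the end. **In this section, constants $C'$ and $C_*$ may depend on $\beta$, while $C,C_0,C_1$ do not.** Put $\Xi=\sqrt{2D}\,W+\omega$.

A *bridge of scale $L$* over $[t,t+\tau]$ is a process

$$X(t+\theta\tau)=(1-\theta)x+\theta z+\xi(t+\theta\tau),\qquad 0\le\theta\le1,$$

$$\xi(t+\theta\tau)=\Xi(t+\theta\tau)-(1-\theta)\Xi(t)-\theta\,\Xi(t+\tau).$$

Here $x,z,W$ are independent, $z$ is uniform on $B_{\beta L}$, and $x\in B_L$ has density at most $2/|B_L|$. Given $x$ and $z$, this is the driftless motion from $x$ conditioned to end at $z$.

**Lemma 4.3.** *There are $C_0=C_0(\sigma)$ and $\eta=\eta(\beta)\in(0,1)$ with the following property. For all $s\ge0$ and $L>0$ there is $g=g(s,L,\omega)\ge1$, with $\mathbb E\,g(s,L,\sigma W^{(c)})\le C_0$, such that on the window $[s,s+2(\beta L)^2/g]$:*

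*(i) $\operatorname{osc}\omega\le\beta L$;*

*(ii) every bridge of scale $L$ over a subinterval stays in $\{\eta L\le|x|\le L/\eta\}$ with probability at least $3/4$.*

*Proof.* By Brownian scaling, take $s=0$ and $L=1$. Let $g'$ be the least $A\ge1$ with $\operatorname{osc}_{[0,2\beta^2/A]}\omega\le\beta$. For $\omega=\sigma W^{(c)}$, its law does not depend on $\beta$ and has exponential tails.

Choose $\eta_1<1/(\beta+1)$ so that the segment $[x,z]$ meets $B_{2\eta_1}$ with probability at most $1/8$, for every allowed law of $x$. Since $|\xi|\le2\operatorname{osc}\Xi$, there is $\tau_1>0$ with the following property: the conclusion of (ii) holds, for all $\eta\le\eta_1$, on any interval of length at most $\tau_1$ on which $\operatorname{osc}\omega\le\eta_1/4$. Let $g''$ be the least $A\geq1$ for which $[0,2\beta^2/A]$ is such an interval. Then $\mathbb Eg''<\infty$.

We claim that, for almost every $\omega$, the conclusion of (ii) holds on all subintervals of $[0,2\beta^2]$ once $\eta\le\eta(\omega)$, for some $\eta(\omega)>0$. Intervals shorter than some $\tau_0(\omega)$ are covered by the previous paragraph and uniform continuity.

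On longer intervals, the driftless transition density is bounded below on $B_1\times B_\beta$. The law of the bridge is then at most $C(\omega,\beta)$ times that of the driftless motion started from Lebesgue measure on $B_1$. The probability of entering $B_\eta$ is therefore at most $C(\omega,\beta)$ times the expected area of the $\eta$-neighbourhood of $\Xi([0,2\beta^2])$. By (F2) and dominated convergence, this tends to $0$ with $\eta$ for almost every $\omega$. So does the probability of leaving $B_{1/\eta}$, since $|X|\le\beta+2\operatorname{osc}\Xi$. This proves the claim.

Take $g=\max\{g',\,g''\mathbf 1_{\{\eta>\eta(\omega)\}}\}$. For small $\eta$, dominated convergence gives $\mathbb Eg\le\mathbb Eg'+1=:C_0$. ∎

Let $L_0=2(R+4+v)/\eta$ and $L_j=\beta^jL_0$. Define

$$r(t)=1+\operatorname{osc}_{[(t-1)_+,\,t+1]}\omega,\qquad n_j(t)=r(t)^2\,\#\{m:\ \eta L_j/2\le|\pi_m(t)|\le2L_j/\eta\}.$$

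Let $r^*(t)$ and $n_j^*(t)$ be their suprema over $[t,t+2]$. During two units of time, a herder is counted at boundedly many scales. Hence

$$\sum_jn_j^*(t)\le C'M\,r^*(t)^2. \tag{4.1}$$

For $A\ge1$, put

$$H_j(s,A)=L_{j+1}^{-2}\int_s^{s+2L_{j+1}^2/A}n_j(t)\,dt .$$

**Lemma 4.4 (Crossing one scale).** *There is $C_*$ with the following property. Suppose that $A\ge g(s,L_j,\omega)$ and*

$$C_*H_j(s,A)^2\le\min\{A,L_{j+1}\}. \tag{4.2}$$

*Let $\tau=L_{j+1}^2/A$, and take a bridge of scale $L_j$ over an interval of length $\tau$ contained in $[s,s+2\tau]$. With probability at least $1/2$, it avoids $B_{R+1}$ and satisfies $\int\Psi(t,X(t))^2dt\le A$.*

*Proof.* Let $h_0=\min\{1,\tau/L_{j+1}\}$, and divide the interval into pieces $I$ of equal length $h\in[h_0/2,h_0]$. Let $q_I$ be the number of herders that are counted in $n_j$ throughout $I$ and come within distance $3$ of $X$ during $I$. If the bridge stays in the annulus of Lemma 4.3, then by the choice of $L_0$ it avoids $B_{R+1}$, and $\Psi(t,X(t))\le q_I$ on $I$.

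The linear part of the bridge moves by at most $2$ during $I$. So a herder contributing to $q_I$ is within $5+v+\operatorname{osc}_I\xi$ of $X$ at the left endpoint of $I$. Given $\xi$, the position of $X$ at that time has density at most $C/L_j^2$, because one of $\theta$ and $1-\theta$ is at least $1/2$.

By Lemma 4.3(i) and $h/\tau\le1/L_{j+1}$, we also have $\mathbb E(\operatorname{osc}_I\xi)^2\le Cr(t)^2$ for every $t\in I$. Thus

$$\mathbb Eq_I\le CL_j^{-2}\inf_In_j,\qquad \mathbb E\sum_Iq_I\le C\beta^2H_j(s,A)/h .$$

By Markov's inequality, with probability at least $3/4$,

$$h\sum_Iq_I^2\le h\Big(\sum_Iq_I\Big)^2\le C_*H_j(s,A)^2\max\{1,A/L_{j+1}\}\le A .$$

Intersect this event with that of Lemma 4.3(ii). ∎

*Proof of Proposition 4.2.* Since $M\ge1$, taking $c$ small makes $T$ as large as we wish. Let $J$ be the largest integer with $2L_J^2+1\le T$. We split the proof into three steps.

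*(i) Choice of the crossing times.* Condition (4.2) is preserved when $A$ increases. Let $a_j(s)$ be the least $A\in\{1,2,4,\dots\}$ satisfying it. Then $a_j(s)-1$ is the sum of the powers of two for which (4.2) fails.

For each $A$, Fubini's theorem gives

$$\int_0^{T+1}A\,\mathbf 1_{\{(4.2)\text{ fails}\}}\,ds\le\frac{\sqrt{C_*}}{\min\{A,L_{j+1}\}^{1/2}}\int_0^{T+1}AH_j(s,A)\,ds\le\frac{2\sqrt{C_*}}{\min\{A,L_{j+1}\}^{1/2}}\int_0^{2T}n_j\,dt .$$

The sum of $\min\{A,L_{j+1}\}^{-1/2}$ over the powers of two $A\le L_{j+1}^2$ is bounded by an absolute constant. If (4.2) fails for some $A>L_{j+1}^2$, then $A\le2\sqrt{C_*}\,n_j^*(s)$, and these values of $A$ sum to at most $4\sqrt{C_*}\,n_j^*(s)$. By (4.1),

$$\int_0^{T+1}\sum_{j<J}\big(a_j(s)-1\big)\,ds\le C'M\int_0^{2T}r^*(t)^2dt. \tag{4.3}$$

Write $g_j(s)=g(s,L_j,\omega)$, and set

$$A_j=\sum_{i=j}^{J-1}2^{j-i}\big(a_i(s)+g_i(s)\big),\qquad\tau_j=L_{j+1}^2/A_j .$$

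Then $\sum_jA_j\le2\sum_j(a_j+g_j)$. Also $A_j\ge A_{j+1}/2$, so $\tau_j\le\tau_{j+1}/2$. If $s_0=s$ and $s_{j+1}=s_j+\tau_j$, it follows that $[s_j,s_{j+1}]\subset[s,s+2\tau_j]$. Lemma 4.4 therefore applies on each of these intervals.

*(ii) The probability of a long excursion.* Condition on the past at time $s-1/M$, and suppose that $X(s-1/M)\in B_{R+1}$. We first work under the driftless measure $\mathbb P_0$.

Call step $j$ successful if the two conclusions of Lemma 4.4 hold on $[s_j,s_{j+1}]$ with $A=A_j$. Let $m_j$ be the law of $X(s_j)$ restricted to the event that all earlier steps are successful. We show inductively that $m_j\ge p_j\nu_j$, where $\nu_j$ is a probability measure on $B_{L_j}$ with density at most $2/|B_{L_j}|$.

For $j=0$, the Gaussian density over time $1/M$ gives this with $\nu_0$ uniform and $p_0=e^{-C'Mr(s)^2}$.

In step $j$, Lemma 4.3(i) shows that the transition density from $B_{L_j}$ to $B_{L_{j+1}}$ is at least

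$$\frac1{4\pi D\tau_j}\exp\Big(-\frac{9L_{j+1}^2}{4D\tau_j}\Big)\ge\frac{e^{-CA_j}}{|B_{L_{j+1}}|}.$$

So the driftless path law started from $\nu_j$ dominates $e^{-CA_j}$ times the law of a bridge. Let $\nu_{j+1}$ be the law of the endpoint of this bridge conditioned on success. The unconditioned endpoint is uniform and success has probability at least $1/2$, so $\nu_{j+1}$ has density at most $2/|B_{L_{j+1}}|$. We may take $p_{j+1}=p_je^{-CA_j}/2$.

If all steps are successful, then $\int\Psi^2dt\le M+\sum_jA_j$ over $[s-1/M,s_J]$. By Lemma 2.1(i), under the original measure $X$ avoids $B_{R+1}$ throughout $[s,s_J]$ with conditional probability at least $e^{-\Lambda(s)}$, where

$$\Lambda(s)=C_1\sum_{j<J}A_j+C'Mr(s)^2,\qquad C_1\ge1 .$$

By (4.3) and Lemma 4.3, there is $Z(\omega)$, independent of $\pi$, such that

$$\int_0^{T+1}\Lambda(s)\,ds\le Z(\omega),\qquad\mathbb EZ(\sigma W^{(c)})\le T\,(CJ+C'M). \tag{4.4}$$

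*(iii) Counting excursions.* Call $s$ good if $\Lambda(s)\le J\log\beta$. The other times in $[0,T+1]$ have measure at most $Z/(J\log\beta)$. For good $s$, the excursion in step (ii) has probability at least $\beta^{-J}$ and lasts at least

$$\tau_{J-1}\ge\Theta:=L_J^2/(J\log\beta).$$

Let $S$ be the set of $t\le T$ such that $X(t)\in B_{R+1}$ and $X$ avoids $B_{R+1}$ on $[t+1,t+\Theta]$. Two points of $S$ differ by less than $1$ or by more than $\Theta$. Thus $|S|\le T/\Theta+1$ for every path. On the other hand, whenever $t+1/M$ is good,

$$\mathbb P(t\in S)\ge\beta^{-J}\,\mathbb P\big(X(t)\in B_{R+1}\big).$$

Integrating in $t$ gives

$$w_T(\omega)\le\bar w(\omega):=\frac{Z(\omega)}{J\log\beta}+\beta^J\Big(\frac T\Theta+1\Big).$$

By (4.4) and the choice of $J$,

$$\frac{\mathbb E\,\bar w(\sigma W^{(c)})}T\le\frac C{\log\beta}+C'\frac M{\log T}+C'\frac{\log T}{\sqrt T}.$$

Choose first $\beta$ large and then $c$ small. ∎

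## 5 Confinement of the herd and the logarithmic law

**Theorem 5.1 (Confinement).** *Under Assumptions 2.3 there are $C,c>0$ with the following properties.*

*(i) For all finite $N,M$ and every initial configuration, some strategy satisfies*

$$\limsup_{T\to\infty}\frac1T\int_0^T\mathbb P\big(X_n(t)\notin B_3\text{ for some }n\big)\,dt\le CN^2e^{-cM}.$$

*(ii) Let $N\le\infty$ and $T\ge1$. If the herd starts in $B_{1/2}$, there are initial positions of the herders and a strategy with*

$$\mathcal F_{N,T}\ge1-C\min\{N^2,T\}\,e^{-cM}.$$

We may assume that $M$ is large. Put $\bar\sigma^2=2D+\sigma^2$, and fix $\ell\ge20$ with $\bar\sigma^2(d-1)/(2\ell)\le v/4$. Let $r_0=5/2$ in the repulsive case and $r_0=1/2$ in the attractive case.

**Lemma 5.2 (A cage that can capture).** *There are constants $c_1,p>0$ and a formation of the $M$ herders, contained in the closed ball of radius $10$ around a centre $y$, with the following properties.*

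*(i) For any individual within distance $\ell$ of $y$ there is a manoeuvre, called an attempt, which keeps $y$ fixed, keeps the herders within distance $\ell+3$ of $y$, and ends in the same formation. At every stage, its remaining duration has conditional mean at most $C$. With conditional probability at least $p$, it ends with that individual within distance $r_0$ of $y$.*

*(ii) During attempts, and during translations of the formation at speed at most $v$, the drift of $|X_n-y|$ is at most $-c_1M$ whenever $|X_n-y|\in[r_0,r_0+1/4]$.*

*Proof.* *The attractive case.* Put all herders at $y$. Then (ii) holds because $\min_{[1/2,3/4]}k>0$.

An attempt consists in waiting until the distance $r$ of the individual from $y$ is at most $1/2$ or equals $\ell+1$. Let $f(r)=\int_{1/2}^rs^{1-d}ds$. Since the force points inward, $f(r_t)$ is a supermartingale, and the attempt fails with probability at most $f(\ell)/f(\ell+1)<1$.

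For large $C$, the function $Cf(r)-r^2$ increases on $[1/2,\ell+1]$. Its drift along $r_t$ is then at most $-d\bar\sigma^2$, which bounds the mean duration.

*The repulsive case.* Let $\rho_1=\ell+3$. Choose unit vectors $\theta_1,\dots,\theta_I$ forming a $1/(8\rho_1)$-net of the sphere. A *ring of radius $\rho$ and multiplicity $m$* has $m$ herders at each point $y+\rho\theta_i$.

Let $3\le\rho\le\rho_1$ and $r=|x-y|\in[\rho-3/4,\rho-1/4]$. If a herder at $y'$ satisfies $|y'-y|\ge\rho$ and $|x-y'|\le1$, then

$$(x-y)\cdot(x-y')=\tfrac12\big(r^2+|x-y'|^2-|y'-y|^2\big)\le\tfrac12\big(1-\tfrac{23}{16}\big)=-\tfrac7{32}.$$

So every such herder pushes $x$ inward. Moreover, some point of the ring is at distance between $1/4$ and $7/8$ from $x$. A ring of multiplicity $m$ therefore produces a radial drift at most $-c_0m$ at $x$, for a constant $c_0>0$.

Fix an integer $q$ with $qc_0\ge c_0+I\|K\|_\infty$, and let $m=\lfloor M/(I(1+q))\rfloor$. The formation consists of a *cage*, which is a ring of radius $3$ and multiplicity $m$, and a *reserve*, which contains all other herders and sits at $y^*=y+10e_1$. No herder will enter $B(y,3)$, so (ii) follows.

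An attempt on an individual $X$ has four phases. The cage stays fixed throughout.

1. Wait until $|X-y^*|\ge3$. In $B(y^*,3)$ only the reserve acts, and it pushes away from $y^*$. The drift of $|X-y^*|^2$ is thus at least $d\bar\sigma^2$, and the mean waiting time is bounded. Let $x$ be the position of $X$ at the end. Then $|x-y|\le\ell$.

2. Move the reserve to the points $y+\rho_1\theta_i$, with at least $qm$ herders at each, avoiding $B(y,7)\cup B(x,3)$. This can be done in a fixed time: in a plane through its two endpoints, each herder follows the segment between them and goes around the at most two discs in its way.

3. Contract the reserve's ring at speed $v$ from radius $\rho_1$ to radius $3$.

4. Return the reserve to $y^*$ in a fixed time without entering $B(y,3)$.

With a fixed probability $2p>0$, the total noise of $X$ has oscillation less than $1$ during phase 2. On this event $X$ stays in $B(x,1)\cup B(y,5)$. Indeed, the reserve exerts no force on this set, and the cage acts only in $B(y,4)$. So $X$ stays within distance less than $1$ of either $x$ or its last position in $\overline{B(y,4)}$. In particular, $|X-y|\le\rho_1-2$ when phase 3 begins.

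Let $\rho(t)$ be the radius of the reserve's ring in phase 3, and let $\rho(t)=3$ in phase 4. Put $\xi=|X-y|-\rho(t)+3/4$. By the choice of $q$, the drift of $\xi$ is at most $-c_0m+C$ when $\xi\in[0,1/4]$. By Lemma 2.2, with conditional probability at least $1/2$ we have $\xi<1/4$ throughout both phases. In that case the attempt ends with $|X-y|\le5/2$. ∎

*Proof of Theorem 5.1.* We split the proof into three steps.

*(a) The strategy.* The herders first assemble in formation, which takes a deterministic finite time. Individuals within distance $r_0$ of $y$ are then declared *caged*. The others are *strays*, and are listed in any order.

A caged individual *leaks* when its distance from $y$ reaches $r_0+1/4$. It then becomes a stray and is put at the head of the list. Let $x_1,\dots,x_\kappa$ be the current positions of the listed strays, and put $x_{\kappa+1}=0$. When no attempt is in progress, the herders follow two rules.

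- If some stray is within distance $\ell$ of $y$, they make an attempt on the first such stray. If it succeeds, that stray is declared caged and deleted from the list.
- Otherwise the formation *travels* towards $x_1$ at speed $v$. If $\kappa=0$ and $y=0$, it *rests*.

Switching times cannot accumulate. A leak requires a continuous path to cross a fixed annulus, a failed attempt requires either such a crossing or a fixed time, and each success removes a stray. At rest, the whole herd lies in $B_3$.

By Lemmas 2.2 and 5.2(ii), for every stopping time $S$,

$$\mathbb E[\text{number of leaks up to }S]\le N\lambda\,\mathbb ES,\qquad\lambda\le Ce^{-cM}. \tag{5.1}$$

This estimate treats each individual separately, so it holds with common noise.

*(b) A Lyapunov function.* Let $\langle z\rangle=(a^2+|z|^2)^{1/2}$ and

$$V=|x_1-y|+\sum_{i=1}^\kappa\langle x_i-x_{i+1}\rangle+\Lambda\kappa,$$

where $a$ and $\Lambda$ will be constant multiples of $N$. This is the smoothed length of a tour through the strays back to the pen, plus a fee for each stray.

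By the triangle inequality, deleting a stray lowers $V$ by at least $\Lambda$. Inserting at the head a point within distance $\ell$ of $y$ raises $V$ by at most $\Lambda':=2\ell+a+\Lambda$.

During travel no stray feels any force. Since $|\nabla^2\langle z\rangle|\le C/a$, the drift of $V$ is at most

$$-v+\frac{\bar\sigma^2(d-1)}{2\ell}+\frac{CN}a\le-\frac v2,$$

provided $a/N$ is a large constant. At rest, $V=0$.

During an attempt, the force vanishes outside $B(y,\ell+4)$. Splitting a path at its first entrance to and last exit from this ball shows that each individual is displaced by at most $2(\ell+4)$ plus twice the oscillation of its noise. The sum of the displacements therefore has conditional mean at most $CN$.

To bound the change of $V$ over the attempt, first update the list with all positions frozen at their initial values, and then update the positions. This gives

$$\Delta V\le\Lambda'\cdot(\text{number of leaks})-\Lambda\mathbf 1_{\{\text{success}\}}+2\sum_n|\Delta X_n| .$$

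If $\Lambda/N$ is a large constant, the conditional mean of the last two terms is at most $-v/2$ times the conditional mean duration of the attempt.

*(c) Conclusion.* Count time from the moment the formation is assembled. Let $T'$ be the end of the attempt in progress at time $T$, or $T'=T$ if there is none. Then $\mathbb ET'\le T+C$.

Add the estimates of step (b) over the first $j$ periods of travel, rest or attempt in $[0,T']$. Use $V\ge0$ and (5.1), and let $j\to\infty$. We obtain

$$\frac v2\,\mathbb E\big|\{t\le T:\text{the formation is not at rest}\}\big|\le\mathbb EV(0)+\Lambda'N\lambda\,(T+C).$$

Since $\Lambda'\le CN$ and $\mathbb EV(0)<\infty$, this proves (i).

For (ii), start with the formation centred at the origin. Then $V(0)=0$, and the same inequality gives $\mathcal F_{N,T}\ge1-CN^2\lambda$. Alternatively, keep the formation fixed. By Lemma 2.2, each individual leaks before time $T$ with probability at most $\lambda T$. Hence $\mathcal F_{N,T}\ge1-\lambda T$, also when $N=\infty$. ∎

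Let $M_\chi(N,T)$ be the least $M\ge1$ for which some initial configuration and some strategy give $\mathcal F_{N,T}\ge\chi$. Theorem 4.1, applied with $\chi/2$, and Theorem 5.1 yield the following law.

**Corollary 5.3 (Logarithmic herdability law).** *Under Assumptions 2.3, for every $\chi\in(0,1)$ there are $c,C>0$ such that*

$$c\log N\le M_\chi(N)\le C\log N\qquad(2\le N<\infty),$$

$$c\log\min\{N,T\}\le M_\chi(N,T)\le C\log\min\{N,T\}\qquad(2\le N\le\infty,\ 2\le T<\infty).$$

**Remark 5.4.** The mean-field model thus predicts the correct order of the number of herders exactly when $\log T=O(\log N)$. On longer horizons it overestimates this number, because it cannot describe the recovery of individual strays.

## 6 The sharp threshold for attractive herders

**Theorem 6.1 (Sharp threshold).** *In Assumptions 2.3, let $d\ge3$ and $\sigma=0$, and let $K$ be attractive with $k$ non-increasing. Put $\gamma=\int_0^1k(r)\,dr$. For every $\varepsilon\in(0,\gamma)$ there is $M_0$ such that the following holds for $M\ge M_0$.*

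*(i) If $N\le e^{(\gamma-\varepsilon)M/D}$, then from every initial configuration some strategy satisfies*

$$\limsup_{T\to\infty}\frac1T\int_0^T\mathbb P\big(X_n(t)\notin B_1\text{ for some }n\big)\,dt\le e^{-\varepsilon M/(2D)}.$$

*(ii) For every finite $N$, every initial configuration and every strategy,*

$$\limsup_{T\to\infty}N\,\mathcal F_{N,T}\le e^{(\gamma+\varepsilon)M/D}.$$

*Consequently, $M_\chi(N)/\log N\to D/\gamma$ for every $\chi\in(0,1)$.*

The last assertion follows from (i) and (ii), since $M_\chi(N)\to\infty$ by Theorem 4.1.

*Proof of (i).* We must replace the factor $N^2$ in Theorem 5.1 by $N$. All herders gather at one point $y$ and then move together. Write $Z_n=X_n-y$.

Choose $a\in(0,1/4)$, $\theta\in(0,1/D)$ and $\phi\in C^2([0,1-a])$ such that

$$0\le\phi'\le k,\qquad\phi'=0\text{ on }[0,a],\qquad\phi'>0\text{ on }[2a,1-a],$$

$$\phi(1-a)=0,\qquad\theta\phi(2a)\le-(\gamma-\varepsilon/3)/D .$$

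Let $h(z)=e^{\theta M\phi(|z|)}$. While $|Z_n|\le1-a$, the drift of $h(Z_n)$ is at most

$$\big(-\theta(1-D\theta)M^2\phi'^2+CM\big)h\le\lambda-h,\qquad\lambda:=(CM+1)\,e^{-(\gamma-\varepsilon/3)M/D}, \tag{6.1}$$

for large $M$. The inequality is checked separately for $|z|\ge2a$ and $|z|\le2a$.

An individual becomes caged when $|Z_n|\le a$, and a caged individual becomes a stray when $|Z_n|=1-a$. Initially, all individuals that are not caged are strays. List the strays as $n_1,\dots,n_\kappa$, appending each new one at the end. The point $y$ moves at speed $v$ towards the *most recent* stray $X_{n_\kappa}$. If $\kappa=0$, it moves to the origin at speed $v$ and rests there.

Define $g$ on $[a,\infty)$ by $g(a)=0$ and

$$g'(r)=\frac1D\int_r^\infty(s/r)^{d-1}e^{-v(s-r)/D}\,ds .$$

Then $g'$ is positive and bounded, and $Dg''+(D(d-1)/r-v)g'=-1$. So the drift of $g(|Z_n|)$ is at most $-1$ for the pursued stray, and at most $G:=2v\|g'\|_\infty$ for the other strays.

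Let $\beta=4G+4$ and $\beta'=\beta(1+g(1-a))$. For large $M$,

$$\beta'N\lambda\le e^{-\varepsilon M/(2D)}\le1/4 .$$

Set

$$V=\frac{|y|}v+\sum_{i=1}^\kappa\beta^ig(|Z_{n_i}|)+\beta^\kappa P,\qquad P=\prod_{n\text{ caged}}(1+x_n),\qquad x_n=\beta'h(Z_n).$$

The function $V$ never jumps upward. At a leak, $P$ loses a factor $1+\beta'$, which pays for the increase of $\kappa$ and for the new term of the sum. At a capture, the ranks of the remaining strays do not increase, $\kappa$ decreases by one, and $P$ gains a factor at most $1+\beta'\lambda\le\beta$.

Since $1/P=\prod\big(1-\frac{x_n}{1+x_n}\big)\ge1-\sum\frac{x_n}{1+x_n}$, we have $P\sum\frac{x_n}{1+x_n}\ge P-1$. The noises are independent, so by (6.1) the drift of $P$ is at most

$$\beta'N\lambda P-(P-1)\le\beta'N\lambda .$$

If $\kappa\ge1$, the drift of $V$ is therefore at most

$$1-\beta^\kappa+\frac{G\beta^\kappa}{\beta-1}+\frac{\beta^\kappa}4\le-1 .$$

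If $\kappa=0$, it is at most $-\mathbf 1_{\{y\ne0\}}+\beta'N\lambda$. As $V\ge0$, the expected long-run fraction of time not spent at rest is at most $\beta'N\lambda$. At rest, the whole herd lies in $B_1$. ∎

*Proof of (ii).* The kernel satisfies

$$|K(z)-K(z')|\le C\min\{1,|z-z'|/|z|\}. \tag{6.2}$$

For $\delta\le1$, an envelope of width $\delta$ is therefore

$$\bar K(z)=K(z)\min\{1,|z|/\delta\},\qquad\psi(z)=C\min\{1,\delta/|z|\}\,(3-|z|)_+ .$$

Let $O$ be the time that a test individual spends in $B_{R+1}$ up to the horizon. We claim that, for a suitable $\delta$ and all large $M$,

$$\mathbb P(O\le M)\ge p:=e^{-(\gamma+\varepsilon/2)M/D}, \tag{6.3}$$

uniformly over test individuals and horizons.

Assuming this, apply (6.3) at the stopping times when the occupation reaches $M,2M,\dots$. This gives $\mathbb P(O>jM)\le(1-p)^j$, so $w_T(0)\le M/p$ for all $T$. Proposition 3.2 then yields

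$$\limsup_{T\to\infty}N\mathcal F_{N,T}\le2C_\delta M^2/p,$$

which proves (ii) for large $M$. We establish (6.3) in four steps.

*(a) A random escape route.* Let the test individual start from $x$ at time $0$, and put $b_0(z)=\sum_mK(z-\pi_m(0))$. Enlarge the initial $\sigma$-algebra by independent variables $e$ and $\zeta$, uniform on the unit sphere and in the unit ball respectively. Fix parameters $\alpha,\alpha',L>0$, and define a path $\Gamma$ in two stages.

In the first stage,

$$\Gamma(t)=s(t)e,\qquad s(0)=0,\qquad s'=|b_0(x+se)|+\alpha M,$$

until the time $t_1\le L/(\alpha M)$ at which $s=L$. In the second stage,

$$\Gamma(t_1+t)=Le+\rho(t)\zeta,\qquad\rho(0)=0,\qquad\rho'=\alpha'M(1+\rho)^{-d/2}.$$

Let $\mathbb Q$ be the Girsanov measure under which $X=x+\Gamma+\sqrt{2D}\,\widetilde W$, where $\widetilde W$ is a Brownian motion independent of $(e,\zeta)$. Since $d\ge3$,

$$\mathbb E_{\mathbb Q}O\le\int_0^\infty\min\{1,Ct^{-d/2}\}\,dt\le C,$$

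so $\mathbb Q(O\le M)\ge1-C/M$. By Lemma 2.1(ii), (6.3) follows for large $M$ once we show that

$$\mathbb E_{\mathbb Q}\int|\Gamma'-b|^2dt\le(4\gamma+\varepsilon)M. \tag{6.4}$$

*(b) The cost of the first stage.* We have $K=-\nabla\Phi$, where $\Phi(z)=-\int_{|z|}^\infty k\ge-\gamma$. Hence, for every $z$,

$$-\int_0^\infty K(z+se)\cdot e\,ds=-\Phi(z)\le\gamma .$$

Both $k(|\cdot|)$ and $|\cdot|^{1-d}$ are radially non-increasing. The integral of their product is largest when their centres coincide, as one sees by writing each as a superposition of indicators of balls. Therefore

$$\mathbb E\int_0^\infty|K(z+se)|\,ds=\frac1{|\mathbb S^{d-1}|}\int_{\mathbb R^d}\frac{k(|z+z'|)}{|z'|^{d-1}}\,dz'\le\gamma .$$

The choice of $s'$ gives $|s'e-b_0|^2/s'\le2|b_0|-2b_0\cdot e+\alpha M$. Since $|K|-K\cdot e\ge0$, summing the last two displays over the herders yields

$$\mathbb E_{\mathbb Q}\int_0^{t_1}|\Gamma'-b_0(x+\Gamma)|^2dt\le(4\gamma+\alpha L)M. \tag{6.5}$$

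It remains to compare $b$ with $b_0$. Put

$$\delta'=\delta+\frac{vL}{\alpha M}+\sqrt{2D}\sup_{t\le L/(\alpha M)}|\widetilde W(t)| .$$

By (6.2), the definition of the envelope and the Cauchy–Schwarz inequality,

$$|b-b_0(x+se)|^2\le CM\sum_m\min\Big\{1,\frac{\delta'}{|x+se-\pi_m(0)|}\Big\}^2 .$$

Each summand has integral at most $4\delta'$ in $s$, and $dt\le ds/(\alpha M)$. Thus, as $M\to\infty$,

$$\mathbb E_{\mathbb Q}\int_0^{t_1}|b-b_0(x+\Gamma)|^2dt\le\frac{CM}\alpha\big(\delta+o(1)\big). \tag{6.6}$$

*(c) The cost of the second stage.* We have $|b|^2\le CM\sum_m\mathbf 1_{\{|X-\pi_m|\le3\}}$. Let $P_M(\rho)$ be the maximum over $m$ of the $\mathbb Q$-probability that $|X-\pi_m|\le3$ at the moment the second stage reaches the radius $\rho$. Changing variables from $t$ to $\rho$ gives

$$\frac1M\,\mathbb E_{\mathbb Q}\int_{t\ge t_1}|\Gamma'-b|^2dt\le C\alpha'+\frac C{\alpha'}\int_0^\infty P_M(\rho)(1+\rho)^{d/2}d\rho. \tag{6.7}$$

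The randomness of $\zeta$ gives $P_M(\rho)\le C(1+\rho)^{-d}$. So the last integrand is dominated by the integrable function $C(1+\rho)^{-d/2}$.

For fixed $\rho$, the elapsed time is $O(1/M)$, so the noise and the displacements of the herders tend to $0$. The randomness of $e$ then gives, uniformly in $x$ and $\pi$,

$$P_M(\rho)\le\max_m\mathbb Q\big(|x+Le-\pi_m(0)|\le\rho+4\big)+o(1)\le C\Big(\frac{\rho+4}L\Big)^{d-1}+o(1).$$

By dominated convergence, the upper limit of the integral in (6.7) as $M\to\infty$ is bounded by a quantity that depends only on $L$ and tends to $0$ as $L\to\infty$.

*(d) Choice of the parameters.* Choose $\alpha'$ small and then $L$ large, so that the right-hand side of (6.7) is at most $\varepsilon/2$ for large $M$. Next choose $\alpha$ small and then $\delta$ small. By (6.5), (6.6) and Minkowski's inequality, the first stage then costs at most $(4\gamma+\varepsilon/2)M$ for large $M$. This proves (6.4) and completes the proof. ∎
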